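\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The threshold for the degeneracy of Spearman's coefficient]
{On the Sharp Threshold for the Degeneracy of Spearman's Correlation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Spearman's correlation coefficient, Kendall's correlation coefficient, asymptotic variance, non-degeneracy, uniform asymptotic normality}

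\begin{abstract}
Spearman's rank statistic for two continuous random variables is asymptotically normal, with mean $\rho$ and variance $\sigma^2/n$, whenever $\sigma^2>0$. It is shown that this proviso is automatic if $|\rho|<\frac12$: for every such joint distribution, however singular, $\sigma^2\ge\frac1{100}(\frac12-|\rho|)^{3/2}$. Both the threshold $\frac12$ and the exponent $\frac32$ are the best possible. At $\rho=0$ the least value of $\sigma^2$ is exactly $\frac3{10}$. At $\rho=\frac12$ exactly one copula is degenerate, and degenerate copulas exist for all $\rho$ in an interval starting at $\frac12$. As a consequence, the normal approximation holds uniformly over all continuous distributions with $|\rho|\le r$ if and only if $r<\frac12$. Kendall's coefficient has no such threshold.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Consider real random variables $X$ and $Y$ whose distribution functions $F_X$ and $F_Y$ are continuous. Their joint distribution $\mu$ is then called continuous, and nothing more is assumed about it. The random variables
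$$U:=2F_X(X)-1\quad\text{and}\quad V:=2F_Y(Y)-1$$
are uniform on $[-1,1]$, and we refer to their joint distribution as the copula of $\mu$. Spearman's coefficient is $\rho:=3\E UV$. Write $\rho_n$ and $\tau_n$ for Spearman's and Kendall's statistics computed from independent copies $P_1,\dots,P_n$ of $(X,Y)$.

Hoeffding \cite[Section~9]{ho} showed that
\begin{equation}\label{eq:ho}
\rho_n=\frac{(n-2)K_n+3\tau_n}{n+1},
\end{equation}
where $K_n$ is the $U$-statistic of degree 3 with the kernel
$$h\big((x_1,y_1),(x_2,y_2),(x_3,y_3)\big):=\tfrac12\sum\sgn(x_i-x_j)\sgn(y_i-y_k),$$
the sum being over all permutations $(i,j,k)$ of $(1,2,3)$. This kernel equals $1$ if the three points form one of the patterns $123$, $132$, $213$, and $-1$ for the other three patterns. Its conditional expectation given one point is
$$\psi:=UV+f(U)+g(V),$$
where $f(u):=\E V\sgn(U-u)$ and $g(v):=\E U\sgn(V-v)$. Thus $\E\psi=\rho$, and $\sqrt n(\rho_n-\rho)$ tends in distribution to the centered normal law with variance
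$$\si_\rho^2=9\Var\psi.$$
To standardize $\rho_n$, one needs to know that $\si_\rho^2>0$. To justify a test of a composite hypothesis such as $\rho=0$, one needs more: a lower bound on $\si_\rho^2$ over all the distributions in the hypothesis.

The closest earlier work is that of Pinelis \cite{pin}. He proved that $\si_\rho^2$ and its counterpart $\si_\tau^2$ for Kendall's statistic are both positive if the support of $\mu$ contains the vertices and an interior point of an axis-parallel rectangle, and hence if the support has positive area. Conditions of this kind leave out many singular distributions. They also give no lower bound, since every degenerate copula is a limit of copulas with full support. For the frequencies of permutation patterns, the same degeneracy is studied by Borga, Das, Mukherjee and Winkler \cite{bdmw}, under the name of conditional constancy. The upper bound $\si_\rho^2\le3(1-\rho^2)$ follows from the general theory in \cite{ho}; see also Chetverikov and Wilhelm \cite[Lemma~3]{cw}. Koike and Hofert \cite{kh} consider extreme asymptotic variances for estimators that use known marginals, so that the terms $f$ and $g$ are absent.

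We show that the value of $\rho$ alone rules out degeneracy as long as $|\rho|<\frac12$, and we find the order of the least variance as $|\rho|$ approaches $\frac12$. We know of no earlier positive lower bound on $\si_\rho^2$ in terms of $\rho$, even for $\rho=0$.

\section{Spearman's $\rho$ up to the threshold}

Let $\si^2_{\min}(r)$ be the infimum of $\si_\rho^2$ over all continuous distributions with $\rho=r$.

\begin{theorem}\label{th:main}\
\begin{enumerate}[(i)]
\item For all $r\in[-\frac12,\frac12]$,
$$\tfrac1{100}\big(\tfrac12-|r|\big)^{3/2}\le\si^2_{\min}(r)\le\tfrac8{\sqrt3}\big(\tfrac12-|r|\big)^{3/2}.$$
In particular, $|\rho|<\frac12$ implies $\si_\rho^2>0$.
\item One has $\rho=\pm\frac12$ and $\si_\rho^2=0$ iff $|U|+|V|=1$ and $\pm UV\ge0$ almost surely.
\item One has $\si^2_{\min}(0)=\frac3{10}$. The only copula attaining this value is the uniform distribution on the set $\{(u,v)\colon|u|+|v|=1\}$.
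\end{enumerate}
\end{theorem}

Three lemmas precede the proof. Throughout, $\|\cdot\|$ is the $L^2$ norm, and
$$m:=\|\psi-\rho\|=\si_\rho/3.$$
Since $\E V=0$, one has $f(u)=\int_u^1\E(V\mid U=z)\,dz$. So $f$ is 1-Lipschitz on $[-1,1]$, and
\begin{equation}\label{eq:f}
f(\pm1)=0,\qquad f'(U)=-\E(V\mid U),\qquad\E f(U)=\E UV=\rho/3.
\end{equation}
The same holds for $g$, with $U$ and $V$ interchanged.

\begin{lemma}\label{lem:moment}
Let $H:=f(U)+g(V)$. Then
\begin{equation}\label{eq:squares}
m^2+\rho^2=\E U^2V^2+\E f(U)^2+\E g(V)^2+\E H^2.
\end{equation}
Here $\E U^2V^2\ge\frac1{30}$, with equality iff $|U|+|V|=1$ almost surely. Moreover,
\begin{equation}\label{eq:moment}
m\ge\sqrt{\tfrac3{10}-\rho^2}-\sqrt{\tfrac2{15}}\qquad\text{if }\rho^2\le\tfrac3{10}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:f} and integration by parts,
$$\E UVf(U)=-\tfrac12\int_{-1}^1uf'(u)f(u)\,du=\tfrac12\E f(U)^2,$$
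and likewise for $g$. Expanding $\E\psi^2$ gives \eqref{eq:squares}. Next,
\begin{align*}
z:=\E U^2V^2&=\int_0^1\!\!\int_0^14ab\,\P(|U|>a,|V|>b)\,da\,db\\
&\ge\int_0^1\!\!\int_0^14ab\,(1-a-b)_+\,da\,db=\tfrac1{30}.
\end{align*}
Equality holds iff $(|U|,|V|)$ has the same distribution as $(|U|,1-|U|)$.

Further, $\E UVH=\frac12\E\big(f(U)^2+g(V)^2\big)\ge\frac14\E H^2$, which can be rewritten as $\|H-2UV\|\le2\sqrt z$. Since $\psi-\rho=(3UV-\rho)+(H-2UV)$, it follows that $m\ge\sqrt{9z-\rho^2}-2\sqrt z$. This bound increases with $z$, and so \eqref{eq:moment} holds.
\end{proof}

The bound \eqref{eq:moment} is positive only for $|\rho|<1/\sqrt6=0.408\ldots$. To reach $\frac12$, we compare $f$ and $g$ with the function $(1-|u|)^2/2$, to which both reduce for the extremal copula with $\rho=\frac12$. Put
$$\vp:=\tfrac12-\rho,\qquad\phi(u):=f(u)-\tfrac12(1-|u|)^2,\qquad\gamma(v):=g(v)-\tfrac12(1-|v|)^2,$$
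and introduce the random variables
\begin{equation}\label{eq:rv}
p:=\sqrt{|U|},\quad q:=\sqrt{|V|},\quad s:=\sgn(UV),\quad
\xi:=\frac{\phi(U)}{2(1-p)},\quad\eta:=\frac{\gamma(V)}{2(1-q)}.
\end{equation}
Almost surely, $p,q\in(0,1)$ and $s=\pm1$. In terms of these five quantities, define
\begin{equation}\label{eq:def}
\begin{aligned}
\ka&:=p^2+q^2-1,\qquad D:=\tfrac12\ka^2-(1-s)p^2q^2,\\
t&:=D+2(1-p)\xi+2(1-q)\eta,\\
\Delta&:=-D-\xi(1-p^2-sq^2)-\eta(1-q^2-sp^2)-\frac{\xi^2}{2p}-\frac{\eta^2}{2q}.
\end{aligned}
\end{equation}
Note that $UV+\frac12(1-|U|)^2+\frac12(1-|V|)^2=\frac12+D$ and $\E\phi(U)=\E\gamma(V)=-\vp/3$. Therefore,
\begin{equation}\label{eq:t}
t=\psi-\tfrac12\qquad\text{and}\qquad\E D=-\vp/3.
\end{equation}

So $\rho<\frac12$ requires $D$ to be negative with positive probability, and $D<0$ only when $s=-1$ and $p+q>1$. The terms added to $-D$ in $\Delta$ are designed to offset this event. They come from a weighted integration by parts, as in the usual proof of Hardy's inequality. The weight is chosen so that $\Delta+t$ has no terms linear in $\xi$ and $\eta$ on the curve $s=-1$, $p+q=1$.

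\begin{lemma}\label{lem:mean}
Let $N:=\{s=-1\}$, $\alpha:=\E p^2\one_N$, and $\beta:=\E q^2\one_N$. Then
$$\E\Delta=\vp/3+\alpha^2+\beta^2.$$
\end{lemma}

\begin{proof}
By \eqref{eq:f}, $|\phi(u)|\le\frac32(1-|u|)$. So $\xi$ is bounded, and similarly so is $\eta$. Since $\E p^{-1}=\E q^{-1}=2$, all the terms of $\Delta$ are integrable.

Let $w(u):=1/\big(2-2\sqrt{|u|}\big)$ and $W:=w\phi^2/2$. Then
$$\sgn(U)\,w'(U)=\frac{w(U)^2}p\qquad\text{and}\qquad\sgn(U)\,\phi'(U)=\E(1-p^2-sq^2\mid U).$$
The function $W$ is locally absolutely continuous on $(-1,1)$ and tends to $0$ at $\pm1$. As $\xi=w(U)\phi(U)$ is a function of $U$, we get
$$\E\Big(\frac{\xi^2}{2p}+\xi(1-p^2-sq^2)\Big)=\E\sgn(U)W'(U)=-W(0)=-\tfrac14\phi(0)^2.$$
But $\phi(0)=\E sq^2-\E q^2=-2\beta$, so this expectation equals $-\beta^2$. In the same way, the corresponding expectation for $\eta$ equals $-\alpha^2$. Now use \eqref{eq:t}.
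\end{proof}

The third lemma involves no probability.

\begin{lemma}\label{lem:point}
Take any $p,q\in(0,1)$, $s\in\{-1,1\}$, and real $\xi,\eta$, and define $t$ and $\Delta$ by \eqref{eq:def}. Then
$$\Delta\le\begin{cases}-(p+q)\,t&\text{if }s=-1,\\[2pt]
\frac29|t|^{3/2}+\frac85t_+^{3/2}&\text{if }s=1.\end{cases}$$
\end{lemma}

\begin{proof}
For real $\la$, let
$$b_1:=2\la(1-p)-1+p^2+sq^2,\qquad b_2:=2\la(1-q)-1+q^2+sp^2.$$
Completing the squares gives
\begin{equation}\label{eq:la}
\begin{aligned}
\Delta+\la t&=(\la-1)D+b_1\xi+b_2\eta-\frac{\xi^2}{2p}-\frac{\eta^2}{2q}\\
&\le(\la-1)D+\tfrac12pb_1^2+\tfrac12qb_2^2.
\end{aligned}
\end{equation}

Suppose first that $s=-1$. Choose $\la=p+q$ and put $\delta:=p+q-1$. Then
$$b_1=b_2=-\delta^2\qquad\text{and}\qquad D=-\tfrac12\delta\,(p+q+1)\big(1-(p-q)^2\big).$$
So the last line of \eqref{eq:la} equals
$$\tfrac12\delta^2\Big[(p+q)\delta^2-(p+q+1)\big(1-(p-q)^2\big)\Big].$$
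This is nonpositive, because $1-(p-q)^2-\delta^2=2p(1-p)+2q(1-q)>0$.

Suppose now that $s=1$. Then $D=\ka^2/2$, $b_1=2\la(1-p)+\ka$, and $b_2=2\la(1-q)+\ka$. The choice $\la=0$ yields
\begin{equation}\label{eq:la0}
\Delta\le\tfrac12(p+q-1)\ka^2\le\tfrac12\ka^2.
\end{equation}
There are three cases.

\emph{Case 1: $\ka\le-\frac12$.} Here $p+q\le\sqrt{2(1+\ka)}\le1$, so that $\Delta\le0$ by \eqref{eq:la0}.

\emph{Case 2: $-\frac12<\ka\le0$.} Choose $\la=-\ka/2$, so that $b_1=\ka p$ and $b_2=\ka q$. One has
$$p^3+q^3\le(1+\ka)^{3/2}\le(1+\ka)(1+\tfrac12\ka)\le1+\tfrac54\ka.$$
Hence, by \eqref{eq:la},
$$\Delta\le\tfrac12\ka t+\tfrac12\ka^2\big(p^3+q^3-1-\tfrac12\ka\big)\le\tfrac12|\ka|\,|t|-\tfrac38|\ka|^3\le\tfrac29|t|^{3/2},$$
the maximum in $|\ka|$ being attained at $\frac23\sqrt{|t|}$.

\emph{Case 3: $\ka>0$.} We may assume that $\Delta>0$ and, by symmetry, that $q\le p$. Choose $\la=-\ka/(2-2q)$. Then $b_2=0$ and $0\le b_1\le\ka$, and \eqref{eq:la} gives $\Delta\le|\la|(t-\ka^2/2)$. In particular, $t>\ka^2/2$. Since $2-2q\ge1-q^2\ge(1-\ka)/2$, it follows that $(1-\ka)\Delta\le2\ka t-\ka^3$. Also, $\ka\Delta\le\ka^3/2$ by \eqref{eq:la0}. Adding these two inequalities and maximizing in $\ka$, we obtain
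\[\Delta\le2\ka t-\tfrac12\ka^3\le\tfrac8{3\sqrt3}\,t^{3/2}\le\tfrac85\,t^{3/2}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Replacing $Y$ by $-Y$ changes the signs of $\psi$ and $\rho$. So we may assume that $0\le\rho\le\frac12$.

\emph{The lower bound in} (i). We have to show that
\begin{equation}\label{eq:goal}
m\ge\vp^{3/4}/30.
\end{equation}
If $\rho\le0.38$, then $m>0.029$ by \eqref{eq:moment}, while $\vp^{3/4}/30<0.02$. If $0.38\le\rho\le0.4$, then $m>0.009$ by \eqref{eq:moment}, while $\vp^{3/4}/30<0.007$. This leaves the range $0\le\vp\le0.1$.

By \eqref{eq:t}, $t=(\psi-\rho)-\vp$. Hence
$$\E|t|^{3/2}\le(\vp^2+m^2)^{3/4}\le\vp^{3/2}+m^{3/2}\qquad\text{and}\qquad\E t_+^{3/2}\le m^{3/2}.$$
So Lemmas~\ref{lem:mean} and~\ref{lem:point} imply
\begin{equation}\label{eq:key}
\vp/3+\alpha^2+\beta^2\le-\E(p+q)\,t\,\one_N+\tfrac29\vp^{3/2}+2m^{3/2}.
\end{equation}

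We now absorb the expectation on the right by means of $\alpha^2+\beta^2$. Let $k:=\sqrt{2\alpha}$, so that $k\le1$. If $k>0$, then $p\one_N\le k^{-1/2}p^2\one_N+(p-k^{-1/2}p^2)_+$. As $p^2$ is uniform on $[0,1]$, this gives
$$\E p\one_N\le\tfrac12k^{3/2}+\int_0^k\big(\sqrt a-a/\sqrt k\,\big)\,da=\tfrac23k^{3/2},$$
and the resulting bound holds for $k=0$ too. Also, $\E p|\psi-\rho|\one_N\le m\sqrt\alpha$ by the Cauchy--Schwarz inequality. Since $\alpha^2=k^4/4$,
\begin{align*}
-\E p\,t\,\one_N-\alpha^2
&\le\Big(\frac23\vp k^{3/2}-\frac{13}{54}k^4\Big)+\Big(\frac{mk}{\sqrt2}-\frac{k^4}{108}\Big)\\
&\le\frac5{12}\Big(\frac{27}{26}\Big)^{3/5}\vp^{8/5}+\frac94\Big(\frac m{\sqrt2}\Big)^{4/3}
\le0.43\,\vp^{8/5}+1.42\,m^{4/3},
\end{align*}
where each bracket has been maximized over $k\ge0$. The same bound holds with $q$ and $\beta$ in place of $p$ and $\alpha$. Thus \eqref{eq:key} yields
$$\vp/3\le0.86\,\vp^{8/5}+\tfrac29\vp^{3/2}+2.84\,m^{4/3}+2m^{3/2}.$$
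If \eqref{eq:goal} were false, then $\vp>0$, and division by $\vp$ would give
\begin{align*}
\tfrac13&\le0.86\cdot10^{-3/5}+\tfrac29\cdot10^{-1/2}+2.84\cdot30^{-4/3}+2\cdot30^{-3/2}\\
&<0.217+0.071+0.031+0.013=0.332.
\end{align*}
This contradiction proves \eqref{eq:goal}.

\emph{The upper bound in} (i). Fix $c\in[0,\frac12]$ and let $J:=[c,1-c]$. Let $U$ be uniform on $[-1,1]$, $A:=|U|$, and $V:=s\,(1-A)\sgn U$. Here $s=1$ if $A\in J$, and otherwise $s$ is an independent fair sign. Then $V$ is uniform on $[-1,1]$, and
$$f(U)=\int_A^1(1-a)\one_J(a)\,da,\qquad g(V)=\int_0^Aa\,\one_J(a)\,da.$$
So $\psi=\frac12-c^2$ if $A\in J$, and $\psi=\frac12-c+sA(1-A)$ otherwise. It follows that $\vp=c^2(3-2c)$, which runs through $[0,\frac12]$, and that
$$m^2=2c^3(1-2c)(1-c)^2+\tfrac23c^3\big(1-\tfrac32c+\tfrac35c^2\big)\le\tfrac83c^3(1-c).$$
On the other hand, $\vp^{3/2}=3\sqrt3\,c^3(1-\frac23c)^{3/2}\ge3\sqrt3\,c^3(1-c)$. Hence $9m^2\le\frac8{\sqrt3}\vp^{3/2}$.

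\emph{Part} (ii). The copula in question is the case $c=0$ of the last example, for which $\vp=m=0$. Conversely, let $\vp=m=0$. Then $t=0$ almost surely, and \eqref{eq:key} gives $\alpha=0$, that is, $\P(N)=0$. Now \eqref{eq:t} shows that $\E\ka^2=0$.

\emph{Part} (iii). If $\rho=0$, then $m^2\ge\frac1{30}$ by Lemma~\ref{lem:moment}. Equality holds iff $|U|+|V|=1$ almost surely and $f=g=0$. By \eqref{eq:f}, this means that, given $U$, the two values $\pm(1-|U|)$ of $V$ are equally likely. This is the case $c=\frac12$ of the example.
\end{proof}

We turn to the statistical consequences. Let $\Phi$ be the standard normal distribution function. Let $\hat\si_n^2$ be the plug-in estimator of $\si_\rho^2$, that is, $9$ times the empirical variance of the numbers $n^{-2}\sum_{j,k}h(P_i,P_j,P_k)$, $i=1,\dots,n$.

\begin{corollary}\label{cor:clt}
There is an absolute constant $C$ such that, for all $n\ge6$ and all continuous distributions with $|\rho|<\frac12$,
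$$\sup_z\Big|\P\big(\sqrt n(\rho_n-\rho)\le z\si_\rho\big)-\Phi(z)\Big|\le\frac C{(\frac12-|\rho|)^{3/4}\sqrt n}.$$
If $\si_\rho$ is replaced by $\hat\si_n$, then for each $r<\frac12$ the left-hand side still tends to $0$ uniformly over all continuous distributions with $|\rho|\le r$.
\end{corollary}

\begin{proof}
We use the Berry--Esseen bound for $U$-statistics \cite[Theorem~3.1]{cs}. It says that the distribution function of $\sqrt n(K_n-\rho)/\si_\rho$ differs from $\Phi$ by at most an absolute constant times
$$\frac1{\sqrt n}\Big(\frac{\E|\psi-\rho|^3}{m^3}+\frac{\|h(P_1,P_2,P_3)-\rho\|}m\Big)\le\frac3{m\sqrt n}.$$
By \eqref{eq:ho}, $|\rho_n-K_n|\le6/n$. So the passage from $K_n$ to $\rho_n$ adds an error of the same order, and the first claim follows from Theorem~\ref{th:main}.

Next, $\hat\si_n^2$ is a $V$-statistic of degree 6 with a fixed bounded kernel whose mean is $\si_\rho^2$. So $\E(\hat\si_n^2-\si_\rho^2)^2=O(1/n)$ uniformly in $\mu$. By Theorem~\ref{th:main}, $\hat\si_n/\si_\rho\to1$ in probability, uniformly over $|\rho|\le r$. This gives the second claim.
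\end{proof}

In particular, the studentized test of the hypothesis $\rho=0$ has asymptotically correct size over all continuous distributions with $\rho=0$, whether or not $X$ and $Y$ are independent.

At the threshold, the normal approximation fails. For $\rho=\frac12$, the copula in Theorem~\ref{th:main}(ii) is carried by two decreasing segments; it also appears in \cite[Definition~1.23]{bdmw}, as a degenerate case for inversions. If the segments receive $n_1$ and $n_2$ sample points, then
$$\rho_n=1-2\,\frac{n_1^3+n_2^3-n}{n^3-n}=\frac12-\frac32\cdot\frac{(n_1-n_2)^2-1}{n^2-1}.$$
So $n(\rho_n-\frac12)$ tends in distribution to $-\frac32\chi_1^2$.

\section{Spearman's $\rho$ beyond the threshold}

Let $\Sigma$ be the set of the values of $\rho$ taken by continuous distributions with $\si_\rho^2=0$. By Theorem~\ref{th:main}, $\Sigma\cap[-\frac12,\frac12]=\{-\frac12,\frac12\}$. We now show that these two points are not isolated exceptions.

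Recall the ordinal sum of $n$ copulas with positive weights $\ell_1,\dots,\ell_n$ of total $1$. It places rescaled copies of the copulas, with masses $\ell_i$, in consecutive squares along the increasing diagonal. The kernel $h$ can equal $-1$ only if all three points lie in the same square. Therefore, on the $i$th square,
\begin{equation}\label{eq:sum}
1-\psi=\ell_i^2(1-\psi_i),
\end{equation}
where $\psi_i$ refers to the $i$th copula.

\begin{theorem}\label{th:values}
The set $\Sigma$ contains every $r$ such that
$$|r|\in\big[\tfrac12,\,0.59\big]\cup\bigcup_{n\ge3}\Big[1-\frac2{n^2},\,1-\frac3{2n^2}\Big]\cup\{1\}.$$
In particular, it contains every $r$ with $\frac{47}{49}\le|r|\le1$.
\end{theorem}

The proof obtains intervals as sums of sets with gaps, in the spirit of Hall's theorem on sums of continued fractions \cite{hall}.

\begin{proof}
For $a\ge1$, let $r(a):=1-2/a^2$, and let $L(a)$ be the infimum of $\E(\psi-r(a))^2$ over all copulas. This infimum is attained. Indeed, the copulas form a weakly compact set, and along a weakly convergent sequence the 1-Lipschitz functions $f$ and $g$ converge pointwise and hence uniformly. So $r(a)\in\Sigma$ iff $L(a)=0$. Clearly, $L\le4$. The copulas with $V=\pm U$ show that $\pm1\in\Sigma$, and so $L(1)=0$.

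For $a>1$, let $a^*:=(1-a^{-2})^{-1/2}$. Then $r(a^*)=-r(a)$, so that $L(a^*)=L(a)$. Further, let $a=a_1+\dots+a_n$ with all $a_i\ge1$, and put $\ell_i:=a_i/a$. Then \eqref{eq:sum} becomes $\psi-r(a)=\ell_i^2\big(\psi_i-r(a_i)\big)$, whence
\begin{equation}\label{eq:L}
L(a)\le\sum_i\ell_i^5L(a_i).
\end{equation}

It suffices to show that $L$ vanishes on the set
$$G:=[2,\,2.215]\cup\bigcup_{n\ge3}\big[n,\,2n/\sqrt3\,\big];$$
note that $r(2.215)>0.59$ and $G\supset[7,\infty)$. Let
$$T:=\{0\}\cup\{a^*-1\colon a\in G\}\qquad\text{and}\qquad\theta:=2/\sqrt3-1=0.15470\ldots.$$
Consider the parts of $G$ starting at $7$, $5$, $4$, $3$, and $2$. They show that $T$ contains, respectively, the following intervals, written in units of $10^{-4}$:
\begin{gather*}
T_0=[0,103],\qquad T_1=[154,206],\qquad T_2=[243,327],\\
T_3=[445,606],\qquad T_4=[1208,1547].
\end{gather*}
For $(i,j)=(0,0)$, $(0,1)$, $(0,2)$, $(1,2)$, $(0,3)$, $(2,3)$, $(3,3)$, $(0,4)$, $(2,4)$, $(3,4)$, the sums $T_i+T_j$ are
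\begin{gather*}
[0,206],\quad[154,309],\quad[243,430],\quad[397,533],\quad[445,709],\quad[688,933],\\
[890,1212],\quad[1208,1650],\quad[1451,1874],\quad[1653,2153].
\end{gather*}
Thus $T+T\supset[0,\,0.215]$. As $T\supset\{0\}\cup[0.1208,\theta]$, the set $T+T+T$ contains $[0,\,0.215]$, $[0.1208,\,0.369]$, and $[0.363,\,3\theta]$, and hence all of $[0,3\theta]$. Adding $0$ or $\theta$ repeatedly, we see that the $n$-fold sum of $T$ contains $[0,n\theta]$ for each $n\ge3$.

So every $a\in G$ is a sum of numbers $a_i$, each of which equals $1$ or $b^*$ for some $b\in G$. For these numbers, $\ell_i\le(2/\sqrt3)/2=1/\sqrt3$, so that $\sum_i\ell_i^5\le\frac19$. By \eqref{eq:L}, $\sup_GL\le\frac19\sup_GL$, and hence $L=0$ on $G$.
\end{proof}

At these values of $\rho$, a lower bound on $\si_\rho$ has to involve some other feature of $\mu$. The mutual information $I$ will do; it is the Kullback--Leibler divergence of $\mu$ from the product of its marginals. The argument below is the standard passage from an oscillatory integral to a sublevel set estimate; cf.\ \cite{ccw}.

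\begin{proposition}\label{prop:info}
For every continuous distribution, $\si_\rho\ge\frac14e^{-2I}$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the uniform distribution on $[-1,1]^2$, and regard $\psi$ as the function $uv+f(u)+g(v)$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\big|\int e^{i\omega\psi}\,d\Pi\big|\le\sqrt{\pi/(2|\omega|)}$ for real $\omega\ne0$. Take $\omega=Z/b$, where $b>0$ and $Z$ is standard normal, and average over $Z$. Since $\E|Z|^{-1/2}=2^{-1/4}\Gamma(\frac14)/\sqrt\pi<1.73$, this gives
$$\int e^{-(\psi-\rho)^2/(2b^2)}\,d\Pi\le2.2\sqrt b.$$
The divergence of the copula from $\Pi$ is at most $I$. So the variational formula for the divergence yields $I\ge-m^2/(2b^2)-\ln(2.2\sqrt b)$. Letting $b\downarrow\sqrt2\,m$, we get $e^{-2I}\le4.84\sqrt{2e}\,m\le4\si_\rho$.
\end{proof}

This bound is optimal up to the factor $\frac14$. By \eqref{eq:sum}, the ordinal sum of $n$ copies of $\Pi$ with equal weights has $\si_\rho=n^{-2}$, and for it $I=\ln n$.

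We have not determined the whole of $\Sigma$. For instance, we do not know whether it meets the interval $(\frac58,\frac79)$. Nor have we tried to optimize the constant $\frac1{100}$ in Theorem~\ref{th:main}.

\section{Kendall's $\tau$}

The conditions of \cite{pin} do not distinguish between the two statistics, but Theorem~\ref{th:main} does. Let $F$ be the distribution function of $\mu$, and put $d_\tau(x,y):=F(x,y)-\big(F_X(x)+F_Y(y)\big)/2$. Then Kendall's coefficient is $\tau=1+4\E d_\tau(X,Y)$, and $\si_\tau^2=0$ iff $d_\tau$ is constant on the support of $\mu$ \cite[Proposition~2.1]{pin}.

The following family is known; see \cite[Section~5]{bdmw}. For $z\in(0,1)$, let $\mu$ be uniform on the boundary of the rectangle with vertices $(z,0)$, $(1,1-z)$, $(1-z,1)$, $(0,z)$. Its marginals are uniform on $[0,1]$, and both partial derivatives of $F$ equal $\frac12$ inside the rectangle. So $d_\tau=-z/2$ on the closed rectangle, which gives $\tau=1-2z$ and $\si_\tau^2=0$.

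Thus no value of $\tau$ excludes the degeneracy of Kendall's statistic. For $z=\frac12$ this distribution is the first degenerate example of \cite{pin}. By Theorem~\ref{th:main}(iii), its copula is also the one that minimizes $\si_\rho^2$ subject to $\rho=0$, and for it $\si_\tau^2=0$ while $\si_\rho^2=\frac3{10}$.

\end{document}
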